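# Heterogeneity Alone Makes Federated Learning Overfit: Exact Generalization Error of Diagonal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained by federated learning are observed to generalize worse when the clients' data are more heterogeneous, even at equal training loss. Stability analysis gives upper bounds that grow with heterogeneity, but an upper bound cannot show that the effect exists. We prove that it does, and compute it exactly, for two-layer diagonal linear networks. On any dataset that the network can fit, and for any split, FedAvg and FedProx converge to zero training loss. We identify their limit: disagreement between clients about a feature acts as a larger initialization of that feature. Under label skew, in high dimension and with small initialization, this produces a sharp transition. Below an explicit level of heterogeneity the generalization error vanishes. Above it, the error converges to an explicit positive constant, which can equal the risk of the untrained network. The pooled distribution is the same on both sides of the transition. SCAFFOLD and centralized training generalize at every level of skew.

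## 1 Introduction

In federated learning, clients train copies of a model on their own data and a server periodically averages the copies. FedAvg [2] uses local gradient steps, FedProx [3] uses local proximal steps, and SCAFFOLD [4] corrects the local gradients with control variates. Differences between the clients' distributions are known to slow optimization. Their effect on generalization is much less clear.

Sun, Niu and Wei [1] bounded the generalization error of these three algorithms by algorithmic stability. Their bounds increase with the total variation distance between the local and pooled distributions. In their experiment, a fraction $\rho$ of a fixed dataset is assigned to clients by label, and a network is trained to a prescribed training loss. The gap between test and training loss grows with $\rho$.

This suggests a stronger statement than any upper bound can give: *changing only which client holds which sample can make training select a worse model among those that fit the data.* We prove this statement, identify a mechanism, and determine the size of the effect. We work with diagonal linear networks, a standard non-convex model of feature learning [10, 11].

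The mechanism is simple. Local training multiplies each weight by a factor that depends on the client. Suppose a useless feature is multiplied by $e^{\xi}$ on one client and by $e^{-\xi}$ on another. The gradients cancel, but the server multiplies the weight by $\cosh\xi>1$. Useless features therefore grow exponentially. If they outrun the useful ones, they memorize the training set.

### 1.1 Related work

**Generalization of federated learning.** Upper bounds have been obtained by stability [1, 5] and by information-theoretic methods [6]. They do not agree on the direction of the effect: the one-round bounds of [6] can improve with heterogeneity. In overparameterized linear regression, local training reaches the centralized solution whatever the split [7]. The closest work on networks is [8], which bounds the test error of FedAvg on two-layer convolutional networks and shows that heterogeneity affects the filters that are misaligned at initialization. Second-order expansions relate local steps to the disagreement between client gradients [9]. To our knowledge, no earlier work determines the error of a non-convex model trained to convergence as a function of heterogeneity. Table 1 compares the results.

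**Implicit bias of diagonal networks.** Gradient flow from a small initialization selects an interpolator of nearly minimal $\ell_1$ norm [10]. We borrow two ideas from this literature. The first is to describe an algorithm by an *effective initialization*, which stochastic gradient noise makes smaller [12]. We find that model averaging makes it larger. The second is to follow the weights on the time scale $\log(1/\alpha)$, where $\alpha$ is the initial scale [13, 14]. Our last step is related to the fact that minimum-$\ell_1$ interpolation of noise is harmless in very high dimension [15].

*Table 1: Heterogeneity and generalization.*

| Reference | Model | Type of result | Effect of heterogeneity |
|---|---|---|---|
| [1] | Lipschitz, smooth losses | Upper bound | Bound increases |
| [6] | One-round aggregation | Upper bound | Bound can decrease |
| [7] | Linear regression | Exact limit | None |
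| [8] | Two-layer CNN | Upper bound | Bound increases |
| This paper | Diagonal network | Exact limit | Sharp transition |

### 1.2 Our contributions

(1) For arbitrary interpolable data, we prove global convergence of FedAvg and FedProx and characterize their limit (Section 5.1). (2) Under label skew, we find the exact threshold for overfitting and the limiting generalization error on both sides of it (Section 5.2). (3) We show that SCAFFOLD and centralized training generalize on the same data (Section 5.3).

**Notations.** For vectors in $\mathbb R^n$ indexed by the training samples, $\langle e,e'\rangle=\frac1n\sum_l e_le'_l$ and $\|e\|^2=\langle e,e\rangle$. For parameter vectors, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms. The map $\Pi_i$ multiplies the entries of client $i$ by the number of clients $m$ and sets the others to zero. Thus $\langle e,\Pi_ie'\rangle$ is an average over the samples of client $i$.

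## 2 Problem Formulation

Client $i\in[m]$ holds $n/m$ independent samples $(x,y)\in\mathbb R^{d_0}\times\mathbb R$ from $P_i$. The pooled distribution is $P=\frac1m\sum_iP_i$. The network has parameters $\theta=(u,v)$, and

$$
w(\theta)=u\odot u-v\odot v,\qquad l(\theta;x,y)=\tfrac14\big(y-w(\theta)^\top x\big)^2. \tag{1}
$$

Let $R$ be the population risk under $P$, let $\hat R_i$ be the empirical risk of client $i$, and let $\hat R=\frac1m\sum_i\hat R_i$. Every coordinate of $\theta_0$ equals $\alpha>0$, and we put $A=\log(1/\alpha)$.

We index the coordinates of $\theta$ by *units* $a=(j,\pm)$, with $\theta_{(j,+)}=u_j$ and $\theta_{(j,-)}=v_j$. Let $Y\in\mathbb R^n$ be the label vector, and let $X_{(j,\pm)}\in\mathbb R^n$ be $\pm$ the $j$-th column of the data matrix. The residual and the local gradients are

$$
r(\theta)=Y-\sum_a\theta_a^2X_a,\qquad \partial_a\hat R_i(\theta)=-\theta_a\langle X_a,\Pi_ir(\theta)\rangle .
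$$

The training loss is zero exactly when $(\theta_a^2)_a$ belongs to $\mathcal I=\{\omega\ge0:\sum_a\omega_aX_a=Y\}$.

## 3 Generalization and Label Skew

The generalization error of a model is $\operatorname{gen}(\theta)=R(\theta)-\hat R(\theta)$. To isolate the effect of heterogeneity, we vary the $P_i$ while keeping $P$ fixed. The split below is the two-class version of the one used in [1].

**Definition 1 ($\rho$-skewed data).** Fix an even $m$, a skew $\rho\in[0,1]$, a number $\mu>0$, strengths $\gamma_1,\dots,\gamma_k>0$, and probabilities $p_1,\dots,p_k>0$ with sum one. Half of the clients have sign $\varsigma_i=1$ and half have $\varsigma_i=-1$. Client $i$ independently draws:

- a label $y\in\{\pm1\}$, equal to $\varsigma_i$ with probability $(1+\rho)/2$;
- a pattern $c\in[k]$, with probability $p_c$;
- a vector $z\sim N(0,I_d)$.

The input is $x=(\gamma_c\,y\,\mathbf e_c,\ \mu\mathbf 1+z)\in\mathbb R^{k+d}$, where $\mathbf e_c$ is the $c$-th basis vector of $\mathbb R^k$.

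The $k$ *pattern features* determine the label. The $d$ *background features* are independent of it. Like pixel intensities, they have nonzero mean. The pooled distribution does not depend on $\rho$, and the heterogeneity measure of [1] is $D_{\max}=\max_id_{TV}(P_i,P)=\rho/2$. Writing $w=(w_1,\dots,w_k,b)$ with $b\in\mathbb R^d$, we have

$$
4R(\theta)=\sum_cp_c(1-\gamma_cw_c)^2+\|b\|_2^2+\mu^2\Big(\sum_jb_j\Big)^2. \tag{2}
$$

The optimal risk is $0$, and the untrained network has risk $1/4$.

**Assumption 1.** The parameters $m,\rho,\mu,k,p_c,\gamma_c$ and the local training time $\tau$ of Section 4 are fixed. As $n\to\infty$,

$$
\log n\ll\log d\ll n,\qquad A\gg\sqrt{n\log d},
$$

where $\ll$ means that the ratio tends to zero.

The condition $\log d\ll n$ makes the sparse solution learnable. The condition on $A$ includes the usual small-initialization limit, in which $\alpha\to0$ first.

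## 4 Summary of Federated Learning Algorithms

In round $t$, client $i$ starts from $\theta_t$ and computes $\theta^i_{t+1}$. The server sets $\theta_{t+1}=\frac1m\sum_i\theta^i_{t+1}$. The amount of local training is $\tau>0$.

- **FedAvg:** follow $\dot\theta=-\nabla\hat R_i(\theta)$ for time $\tau$.
- **SCAFFOLD:** follow $\dot\theta=-\nabla\hat R_i(\theta)+\nabla\hat R_i(\theta_t)-\nabla\hat R(\theta_t)$ for time $\tau$.
- **FedProx:** minimize $\hat R_i(\theta)+\frac1{2\tau}\|\theta-\theta_t\|_2^2$.

For fixed data and a fixed number of rounds, the flows are the limits of $K$ local steps of size $\tau/K$ as $K\to\infty$. The stepsizes in [1] also scale as $1/K$.

FedAvg and FedProx have a common form. With $\theta^i(h)$ denoting the local flow, define

$$
\begin{aligned}
\text{FedAvg:}\quad&\nu_{i,t}=\int_0^\tau\Pi_ir(\theta^i(h))\,dh,&&\phi(x)=e^x,\\
\text{FedProx:}\quad&\nu_{i,t}=\tau\,\Pi_ir(\theta^i_{t+1}),&&\phi(x)=(1-x)^{-1}.
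\end{aligned}
$$

Put $\xi_{t,a}=(\langle X_a,\nu_{i,t}\rangle)_{i\in[m]}$ and $\Lambda(\xi)=\log\frac1m\sum_i\phi(\xi_i)$. Lemma 1 in Appendix A shows that

$$
\log\theta_{t+1,a}=\log\theta_{t,a}+\Lambda(\xi_{t,a}). \tag{3}
$$

Since $\phi(x)\ge e^x$, the gap $\mathcal J(\xi)=\Lambda(\xi)-\frac1m\sum_i\xi_i$ is nonnegative. For FedAvg, it vanishes exactly when all the $\xi_i$ agree.

## 5 Main Results

The proofs are in Appendices A, B and C.

### 5.1 Arbitrary data

**Theorem 1.** *Consider any dataset with $\mathcal I\ne\emptyset$, any split into equal parts, and any $\tau,\alpha>0$. For FedAvg and for FedProx, $\theta_t$ converges to a point $\theta_\infty$ with $\hat R(\theta_\infty)=0$. The sums $J_a=\sum_t\mathcal J(\xi_{t,a})$ are finite and nonnegative, and*

$$
(\theta_{\infty,a}^2)_a=\arg\min_{\omega\in\mathcal I}\ \sum_a\omega_a\Big(\log\frac{\omega_a}{(\alpha e^{J_a})^2}-1\Big). \tag{4}
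$$

Centralized gradient flow solves (4) with $J_a=0$. Federated training ends where centralized training would end if unit $a$ were initialized at $\alpha e^{J_a}$. For small $\alpha$, the leading part of the objective is the weighted $\ell_1$ norm $2\sum_a(A-J_a)\omega_a$. Features on which the clients disagree become cheaper to use.

When local training is short, this discount is small for every split.

**Corollary 1.** *Let $W$ be the least $\ell_1$ norm of an interpolating $w$, and let $\Gamma=\max_{i,a}\langle X_a,\Pi_iX_a\rangle$. If $m\tau\Gamma W<2$, then FedAvg satisfies*

$$
\limsup_{\alpha\to0}\|w(\theta_\infty)\|_1\le\frac{W}{1-m\tau\Gamma W/2}.
$$

### 5.2 Label skew: FedAvg and FedProx

For FedProx we restrict the proximal parameter. FedAvg needs no such restriction.

**Assumption 2 (FedProx only).** $m\tau^2\max\{1+\mu^2,\max_cp_c\gamma_c^2\}<1$.

Measure time $s$ in units of $A$ rounds, and define

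$$
s_c=\frac1{\log\phi(\tau p_c\gamma_c)},\qquad U(s)=\sum_{c:\,s_c>s}p_c,\qquad\chi(s)=\tau\mu\rho\,U(s),
$$

$$
G(s)=\int_0^s\log\frac{\phi(\chi)+\phi(-\chi)}2\,ds',\qquad H(s)=\int_0^s\frac{\phi'(\chi)+\phi'(-\chi)}{\phi(\chi)+\phi(-\chi)}\,ds', \tag{5}
$$

where $\chi=\chi(s')$ in the integrals. Here $s_c$ is the time needed to learn pattern $c$, and $U(s)$ is the mass of the patterns not yet learned. The background weights have size about $\alpha^{1-G(s)}$, so they emerge when $G$ reaches $1$. For FedAvg, $G$ is the integral of $\log\cosh\chi$ and $H(s)=s$.

**Theorem 2.** *Run FedAvg or FedProx on $\rho$-skewed data under Assumptions 1 and 2. The following hold in probability.*

*(a) If $G(\infty)<1$, then $\sup_t|\operatorname{gen}(\theta_t)|\to0$. In particular, $R(\theta_\infty)\to0$.*

*(b) If $G(\infty)>1$, let $s_*$ solve $G(s_*)=1$ and put $\beta_c=\min\{1,H(s_c)/H(s_*)\}$. Then $\gamma_cw_c(\theta_\infty)\to1-\beta_c$ for every $c$, and*

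$$
\operatorname{gen}(\theta_\infty)=R(\theta_\infty)\longrightarrow\frac14\sum_cp_c\beta_c^2 . \tag{6}
$$

*Moreover, $U(s_*)>0$ and $\inf_tR(\theta_t)\ge\frac14U(s_*)-o(1)$.*

The theorem has three consequences.

First, patterns with $s_c>s_*$ are never learned. Patterns with $s_c<s_*$ are learned and then partly forgotten, because the background features take over a fraction $\beta_c$ of their role.

Second, early stopping does not repair the damage. Above the threshold, every iterate with training loss at most $\epsilon$ has generalization error at least $U(s_*)/4-\epsilon-o(1)$. This lower bound is nondecreasing in $\rho$ and grows as the training loss falls. Both trends appear in the experiment of [1].

Third, for FedAvg the exact limit is $\frac14\sum_cp_c\min\{1,s_c/s_*\}^2$, which is nondecreasing in $\rho$. It is also nondecreasing in $\tau$, as one sees by using $\tau s$ as the time variable and noting that $\tau^{-1}\log\cosh(\tau x)$ is nondecreasing in $\tau$.

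With one pattern, the transition goes directly from perfect learning to none.

**Corollary 2.** *In the setting of Theorem 2, let $k=1$ and $\gamma=\gamma_1$. Define*

$$
D_*=\frac{\operatorname{arccosh}(e^{\tau\gamma})}{2\tau\mu}\quad\text{for FedAvg},\qquad D_*=\frac1{2\mu}\sqrt{\frac\gamma\tau}\quad\text{for FedProx}.
$$

*Then $\operatorname{gen}(\theta_\infty)\to0$ if $D_{\max}<D_*$, and $\operatorname{gen}(\theta_\infty)\to1/4$ if $D_{\max}>D_*$.*

This follows by solving $G(\infty)=1$. The threshold tends to zero with $\gamma$. Thus, for any positive skew and any positive amount of local training, FedAvg loses a sufficiently weak feature completely, even though $n\to\infty$.

### 5.3 Label skew: SCAFFOLD and centralized training

**Theorem 3.** *Under Assumption 1, the following hold in probability for every $\rho\in[0,1]$.*

*(a) Gradient flow on the pooled sample, observed at times $t\tau$, satisfies the conclusion of Theorem 2(a).*

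*(b) Let $T=\lceil2A\max_c(\tau p_c\gamma_c)^{-1}\rceil$. SCAFFOLD satisfies $\max_{t\le T}|\operatorname{gen}(\theta_t)|\to0$ and $R(\theta_T)\to0$.*

The same samples, network and initialization therefore suffice for perfect generalization. The failure in Theorem 2 comes from combining heterogeneity with uncorrected local training.

## 6 Numerical Illustration

We evaluate the limit for FedAvg at the five skews used in [1]. Take $\tau=\mu=1$, $p=(\frac12,\frac12)$ and $\gamma=(0.8,0.02)$, so that $s_1=2.5$ and $s_2=100$. The entries are values of the formula, not simulations.

| $\rho$ | 0 | 0.2 | 0.5 | 0.8 | 1 |
|---|---|---|---|---|---|
| $s_*$ | none | none | 25.1 | 6.00 | 2.31 |
| Limit of $4\operatorname{gen}(\theta_\infty)$ | 0 | 0 | 0.505 | 0.587 | 1 |

The training loss is zero in every column.

## 7 Conclusion

Heterogeneity by itself can make FedAvg and FedProx overfit. On diagonal networks, averaging enlarges the weights on which clients disagree, and under label skew the resulting error can be computed exactly.

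The exact formula concerns one architecture, a symmetric data model, very small initialization and exact local dynamics. It does not cover the critical case $G(\infty)=1$. The experiment in [1] also shows degradation for SCAFFOLD, which this model does not reproduce. Extending the analysis to fully trained ReLU networks remains open.

## Appendix A: Proofs of Theorem 1 and Corollary 1

Let $\mathcal L_{i,t}=4\int_0^\tau\hat R_i(\theta^i(h))\,dh$ for FedAvg and $\mathcal L_{i,t}=4\tau\hat R_i(\theta^i_{t+1})$ for FedProx. Let $\mathcal L_t$ and $\bar\nu_t$ be the averages of $\mathcal L_{i,t}$ and $\nu_{i,t}$ over the clients.

**Lemma 1.** *All coordinates remain positive and (3) holds. Moreover,*

$$
\tfrac12\|\theta_{t+1}\|_2^2\le\tfrac12\|\theta_t\|_2^2+\langle Y,\bar\nu_t\rangle-\mathcal L_t, \tag{7}
$$

*and for every $X\in\mathbb R^n$,*

$$
\langle X,\nu_{i,t}\rangle^2\le\tau\langle X,\Pi_iX\rangle\mathcal L_{i,t},\qquad\|\nu_{i,t}\|^2\le\tau m\mathcal L_{i,t}. \tag{8}
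$$

*Proof.* The local flow is $\dot\theta_a=\theta_a\langle X_a,\Pi_ir\rangle$. It exists on $[0,\tau]$ because the local loss does not increase. It multiplies $\theta_a$ by $\exp\langle X_a,\nu_{i,t}\rangle$, and it satisfies $\frac d{dh}\frac12\|\theta\|_2^2=\langle Y-r,\Pi_ir\rangle$.

A proximal minimizer has no negative coordinate, since changing its sign would reduce the proximal term and preserve the loss. Its optimality condition is $\theta^i_{t+1,a}(1-\langle X_a,\nu_{i,t}\rangle)=\theta_{t,a}$, so both factors on the left are positive. Also

$$
\tfrac12\|\theta^i_{t+1}\|_2^2-\tfrac12\|\theta_t\|_2^2\le(\theta^i_{t+1})^\top(\theta^i_{t+1}-\theta_t)=\langle Y,\nu_{i,t}\rangle-\mathcal L_{i,t}.
$$

In both cases, averaging gives (3) and convexity of the squared norm gives (7). The bounds (8) follow from the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 1.** For $\omega\in\mathcal I$, put $\Phi_\omega(\theta)=\frac12\|\theta\|_2^2-\sum_a\omega_a\log\theta_a$. Since $\sum_a\omega_a\langle X_a,\bar\nu_t\rangle=\langle Y,\bar\nu_t\rangle$, equations (3) and (7) give

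$$
\Phi_\omega(\theta_{t+1})\le\Phi_\omega(\theta_t)-\mathcal L_t-\sum_a\omega_a\mathcal J(\xi_{t,a}). \tag{9}
$$

Adding a positive constant to all coordinates preserves membership in $\mathcal I$, so we may take $\omega>0$. The sublevel sets of $\Phi_\omega$ are then compact subsets of the open orthant. The iterates stay in such a set, $\sum_t\mathcal L_t<\infty$, and every $J_a$ is finite.

By (8), applied also to partial integrals for FedAvg, the local displacements tend to zero. Together with $\mathcal L_t\to0$, this gives $\hat R(\theta_t)\to0$.

Let $\theta_\infty$ be a limit point and take $\omega=(\theta_{\infty,a}^2)_a\in\mathcal I$. The function $\Phi_\omega$ has the unique minimizer $\theta_\infty$ and is nonincreasing along the iterates. Hence $\theta_t\to\theta_\infty$.

Summing (3) gives

$$
\log\frac{\theta_{\infty,a}}{\alpha e^{J_a}}=\lim_{T\to\infty}\Big\langle X_a,\sum_{t<T}\bar\nu_t\Big\rangle .
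$$

The vectors $(\langle X_a,\nu\rangle)_a$, $\nu\in\mathbb R^n$, form a closed subspace, so the left side belongs to it. This is the Lagrange condition for the strictly convex problem (4). ∎

**Proof of Corollary 1.** Choose $\omega\in\mathcal I$ with $\|\omega\|_1=W$. By (9), $\sum_t\mathcal L_t\le WA+O(1)$ as $\alpha\to0$. Hoeffding's lemma gives $\mathcal J(\xi)\le\frac12\max_i\xi_i^2$, so (8) gives $J_a\le\frac12m\tau\Gamma WA+O(1)$. Compare the objective (4) at its minimizer and at $\omega$, using $x\log x-x\ge-1$. This yields

$$
2(A-\max_aJ_a)\|\theta_\infty\|_2^2\le2AW+O(1).
$$

Divide by $2A$ and use $\|w(\theta)\|_1\le\|\theta\|_2^2$. ∎

## Appendix B: Analysis for FedAvg and FedProx under Label Skew

From now on, $c$ indexes pattern features and $j\in[d]$ indexes background features. Let $Y_c$ equal $Y$ on the samples with pattern $c$ and zero elsewhere. Let $z_j\sim N(0,I_n)$ be the background noise columns. Then

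$$
X_{(c,\pm)}=\pm\gamma_cY_c,\qquad X_{(j,\pm)}=\pm(\mu\mathbf1+z_j).
$$

A *cell* is the set of samples with a given client, pattern and label. Let $V$ be the space of vectors that are constant on cells, and let $\mathsf P$ be the orthogonal projection onto $V$. Note that $\dim V\le2mk$ and that $V$ is independent of the $z_j$. Put

$$
\delta=\sqrt{2\log d/n},\qquad\varepsilon=\sqrt{\log n/n}.
$$

Assumption 1 implies $\varepsilon\ll\delta\ll1$ and $\log d+\log A\ll\delta A$.

Constants depend only on the fixed parameters. All error terms are uniform over rounds and units. For vectors in $\mathbb R^n$, they refer to $\|\cdot\|$.

### B.1 Preliminary estimates

**Lemma 2.** *With probability tending to one, the following hold.*

1. *At client $i$, the frequency of pattern $c$ with label $y$ is within $\varepsilon$ of $p_c(1+\rho\varsigma_iy)/2$.*
2. *For all $i,j$, we have $\|\mathsf Pz_j\|\le(1+o(1))\delta$ and $\langle z_j,\Pi_iz_j\rangle=1+o(1)$.*
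3. *For all $e\in\mathbb R^n$, we have $\max_j\langle z_j,e\rangle\ge(1-o(1))\delta\|e\|$.*
4. *For all $Q\subseteq[d]$ and $e\in\mathbb R^n$, we have $\sum_{j\in Q}\langle z_j,e\rangle^2\le C(1+|Q|\delta^2)\|e\|^2$.*

*Proof.* Item 1 follows from Chebyshev's inequality. Item 2 follows from chi-squared tail bounds and a union bound over $j$.

Item 3 is a Gluskin-type estimate for Gaussian polytopes. Fix $\eta\in(0,1)$ and a unit vector $e$. For large $d$, each $\langle z_j,e\rangle$ exceeds $(1-\eta)\delta$ with probability at least $d^{\eta-1}$. The probability that none does is at most $\exp(-d^\eta)$. Take a union bound over a $1/n$-net of the unit sphere, of size at most $(3n)^n$, using $d^\eta\gg n\log n$. Since $\|z_j\|\le2$, passing from the net to the sphere costs $2/n=o(\delta)$. Now let $\eta\to0$ slowly.

For item 4, an $n\times q$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt q+x$, except with probability $e^{-x^2/2}$. Take $x=2\sqrt{q\log d}$ and sum over $q\ge1$ and the at most $d^q$ sets of size $q$. ∎

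We work on this event. Every $X_a$ has norm $O(1)$.

Let $\omega^*\in\mathcal I$ equal $1/\gamma_c$ on the units $(c,+)$ and zero elsewhere. Then $\Phi_{\omega^*}(\theta_0)=O(A)$ and $\Phi_{\omega^*}(\theta)\ge\frac14\|\theta\|_2^2-O(1)$. By (8) and (9),

$$
\sum_{t,i}\|\nu_{i,t}\|^2\le C\sum_t\mathcal L_t=O(A),\qquad\sup_{t,a}\log\theta_{t,a}\le O(\log A)=o(\delta A). \tag{10}
$$

The function $\Lambda$ is convex because $\phi$ is log-convex. It satisfies $\Lambda(0)=0$ and $\partial_i\Lambda(0)=1/m$. Its gradient and Hessian are bounded on a convex set containing all the arguments used below. For FedAvg, this holds on all of $\mathbb R^m$.

For FedProx, both the client step and the server step minimize

$$
\frac1m\sum_i\Big[\hat R_i(\theta^i)+\frac1{2\tau}\|\theta^i-\theta\|_2^2\Big]
$$

in their own variables. This quantity starts at $1/4$, so $\mathcal L_{i,t}\le m\tau$. By (8), Lemma 2 and Assumption 2, the numbers $|\langle X_a,\nu_{i,t}\rangle|$ and $|\langle\mu\mathbf1,\nu_{i,t}\rangle|$ are at most a constant smaller than one. On the corresponding cube, $\Lambda$ is smooth.

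We next separate the common growth of the background weights from their fluctuations. Define

$$
\xi_t^\pm=\big(\pm\mu\langle\mathbf1,\nu_{i,t}\rangle\big)_i,\qquad S_T^\pm=\sum_{t<T}\Lambda(\xi_t^\pm),\qquad e_T^\pm=\sum_{t<T}\sum_i\partial_i\Lambda(\xi_t^\pm)\,\nu_{i,t}.
$$

Apply Taylor's theorem to (3) and use convexity. For every $T$,

$$
\begin{aligned}
\log\theta_{T,(j,\pm)}&=-A+S_T^\pm\pm\langle z_j,e_T^\pm\rangle+q_{j,T}^\pm,\\
0\le q_{j,T}^\pm&\le C\sum_{t<T}\sum_i\langle z_j,\nu_{i,t}\rangle^2 .
\end{aligned}\tag{11}
$$

### B.2 The trajectory before the background emerges

Put $f_{c,t}=\gamma_cu_{c,t}^2$. Let $N_t$ be the sum of $\theta_{t,a}^2$ over all units other than the $(c,+)$. Let $t_1$ be the first round at which $N_t>\varepsilon$ or $t\ge2A\max_cs_c$.

Set $\pi(x)=2\phi'(x)/(\phi(x)+\phi(-x))$. Define $\bar e^\pm(s)\in V$ by its value on the cell $(i,c,y)$:

$$
y\,\tau\int_0^{\min\{s,s_c\}}\pi\big(\pm\varsigma_i\chi(s')\big)\,ds' .
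$$

**Lemma 3.** *The following hold for $T\le t_1$.*

1. *We have $\log u_{c,T}=\min\{0,T/s_c-A\}+o(A)$, $f_{c,T}\le1+o(1)$ and $v_{c,T}\le\alpha^{1-o(1)}$. Outside a window of $o(A)$ rounds around $s_cA$, we have $f_{c,T}=\mathbb 1\{T\ge s_cA\}+o(1)$. Also $N_T=O(\varepsilon)$.*
2. *$S_T^\pm=AG(T/A)+o(A)$ and $S_T^+-S_T^-=o(\delta A)$.*
3. *$e_T^\pm=A\bar e^\pm(T/A)+o(A)$.*
4. *$|\log\theta_{T,(j,\pm)}+A-S_T^\pm|\le\delta\|e_T^\pm\|+o(\delta A)$.*

*Proof.* Consider a round with $N_t\le\varepsilon$ and all $f_{c,t}\le2$. The local losses start at $O(1)$ and do not increase. During local training, each weight therefore changes by a factor bounded above and below. For FedProx this uses the bound established in B.1. In particular, $N_{t+1}=O(\varepsilon)$. Writing $g_c=p_c\gamma_c$, the local models satisfy

$$
r=\sum_c(1-\gamma_cu_c^2)Y_c+O(\varepsilon),\qquad\langle X_{(c,+)},\Pi_ir\rangle=g_c(1-\gamma_cu_c^2)+O(\varepsilon). \tag{12}
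$$

We define a function $\kappa_c(f)$ by dropping these errors.

- For FedAvg, it is the value at time $\tau$ of the solution of $\dot\kappa=1-fe^{2g_c\kappa}$ with $\kappa(0)=0$.
- For FedProx, it is the root $\kappa\le\tau$ of $\kappa-\tau+\tau f\phi(g_c\kappa)^2=0$. The left side has derivative at least one on $\kappa<1/g_c$, and $\tau<1/g_c$ by Assumption 2.

Put $F_c(f)=f\phi(g_c\kappa_c(f))^2$. Grönwall's inequality in the first case, and the derivative bound in the second, give

$$
\nu_{i,t}=\sum_c\kappa_c(f_{c,t})\Pi_iY_c+O(\varepsilon),\qquad f_{c,t+1}=F_c(f_{c,t})(1+O(\varepsilon)). \tag{13}
$$

In both cases, $\kappa_c$ is continuous and strictly decreasing, with $\kappa_c(0)=\tau$ and $\kappa_c(1)=0$. Moreover, $F_c(f)$ lies strictly between $f$ and $1$ unless $f\in\{0,1\}$. Indeed, $F_c$ is the time-$\tau$ map of $\dot f=2g_cf(1-f)$ for FedAvg, and $F_c=1-\kappa_c/\tau$ for FedProx. The ratio $F_c(f)/f$ decreases from its limiting value $e^{2/s_c}$ at zero.

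Fix a small $\eta>0$. While $f_{c,t}\le\eta$, each round increases $\log f_{c,t}$ by an amount between $\log(F_c(\eta)/\eta)-o(1)$ and $2/s_c+o(1)$. The sequence then reaches $[1-\eta,1+\eta]$ in $O_\eta(1)$ rounds. It stays there, because $F_c$ maps this interval into its interior. This also justifies the bound $f_{c,t}\le2$ by induction.

Since $\log f_{c,0}=-2A+O(1)$, letting $\eta\to0$ slowly proves the claims on $u_c$ and $f_c$. As $\kappa_c(f_{c,t})\ge-o(1)$, each round multiplies $v_c$ by at most $1+o(1)$. This proves item 1.

Put $\chi_t=\mu\rho\sum_cp_c\kappa_c(f_{c,t})$. By Lemma 2, $\langle\mathbf1,\Pi_iY_c\rangle=\varsigma_i\rho p_c+O(\varepsilon)$. Hence (13) gives $\xi^\pm_{t,i}=\pm\varsigma_i\chi_t+O(\varepsilon)$. Half of the clients have each sign, so

$$
\Lambda(\xi_t^\pm)=\log\frac{\phi(\chi_t)+\phi(-\chi_t)}2+O(\varepsilon),\qquad\partial_i\Lambda(\xi_t^\pm)=\frac1m\pi(\pm\varsigma_i\chi_t)+O(\varepsilon).
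$$

In particular, $S_T^+-S_T^-=O(\varepsilon A)=o(\delta A)$. The quantities $\kappa_c(f_{c,t})$ are bounded, and in all but $o(A)$ rounds they equal $\tau\mathbb 1\{t<s_cA\}+o(1)$. Summing over $t$ proves items 2 and 3.

Finally, each $\nu_{i,t}$ has norm $O(1)$ and lies within $O(\varepsilon)$ of $V$. Lemma 2(2) gives $q^\pm_{j,T}=O(\delta^2A)$ and

$$
|\langle z_j,e_T^\pm\rangle|\le(1+o(1))\delta\|e_T^\pm\|+O(\varepsilon A).
$$

Item 4 now follows from (11). ∎

### B.3 Proof of Theorem 2(a)

By Lemma 3, every background weight equals $\alpha^{1-G(T/A)+o(1)}$ for $T\le t_1$. Since $G(\infty)<1$ and $A\gg\log d$, we get $N_T=o(\varepsilon)$. Thus $t_1=\lceil2A\max_cs_c\rceil$ and $f_{c,t_1}=1+o(1)$. Now

$$
\Phi_{\omega^*}(\theta_t)-\inf\Phi_{\omega^*}=\frac{N_t}2+\sum_c\frac{f_{c,t}-1-\log f_{c,t}}{2\gamma_c}.
$$

This is $o(1)$ at $t_1$, and by (9) it does not increase afterwards. Hence $N_t=o(1)$ and $f_{c,t}\le2$ for all $t$. By (2) and Lemma 2, both $4R(\theta_t)$ and $4\hat R(\theta_t)$ equal $\sum_cp_c(1-f_{c,t})^2+o(1)$, uniformly in $t$. Theorem 1 gives $\hat R(\theta_\infty)=0$, which completes the proof. ∎

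### B.4 The trajectory after the background emerges

Suppose now that $G(\infty)>1$. Then $\rho>0$, $s_*<\max_cs_c$, and $G$ is strictly increasing near $s_*$. Lemma 3 gives $t_1=s_*A+o(A)$ and $N_{t_1}>\varepsilon$.

Write $\bar e^\pm=\bar e^\pm(s_*)$ and $\hat e^\pm=\bar e^\pm/\|\bar e^\pm\|$. On pattern $c$, the entries of $\bar e^+$ are $y$ times one of two positive constants, according to the sign of the client. These constants differ, because $\pi(x)>\pi(-x)$ for $x>0$. The vector $\bar e^-$ exchanges them.

By Lemma 2(1), the norms $\|\bar e^\pm\|$ therefore have a common positive limit, and the angle between $\hat e^+$ and $\hat e^-$ has a limit strictly between zero and a right angle. Also, by (5),

$$
\bar e^++\bar e^-=2\tau H(s_*)\sum_c\beta_cY_c,\qquad\langle Y_c,\bar e^\pm\rangle=\tau H(s_*)p_c\beta_c+o(1). \tag{14}
$$

The next lemma shows that the accumulated residual barely moves after $t_1$.

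**Lemma 4.** *Uniformly in $T\ge t_1$,*

$$
\sum_{t_1\le t<T}\bar\nu_t=o(A),\qquad\sum_{t_1\le t<T}\mathcal L_t=o(A),\qquad e_T^\pm=A\bar e^\pm+o(A).
$$

*Proof.* Since $N_{t_1}>\varepsilon$ and the $v_c$ are negligible, some background unit has $\log\theta_{t_1,a}\ge-O(\log d)$. Lemma 3(3) and 3(4) give

$$
-A+S_{t_1}^\pm\ge-\delta A\|\bar e^\pm\|-o(\delta A) \tag{15}
$$

for the sign of that unit. By Lemma 3(2) and the equality of the limiting norms, (15) holds for both signs.

Put $\nu=A^{-1}\sum_{t_1\le t<T}\bar\nu_t$. Since $\mathcal J\ge0$, equations (3) and (10) show that every unit satisfies

$$
\log\theta_{t_1,a}+A\langle X_a,\nu\rangle\le\log\theta_{T,a}\le o(\delta A). \tag{16}
$$

Apply this to $a=(j,\pm)$. Use (11) at $t_1$, drop the nonnegative term $q^\pm_{j,t_1}$, and insert (15):

$$
\pm\big\langle z_j,\,e_{t_1}^\pm/A+\nu\big\rangle\pm\mu\langle\mathbf1,\nu\rangle\le\delta\|\bar e^\pm\|+o(\delta).
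$$

For each sign, maximize over $j$ using Lemma 2(3). Then add the two inequalities, so that the terms containing $\mu$ cancel. We obtain $\|\nu\|=O(1)$ and

$$
\|\bar e^++\nu\|+\|\bar e^-+\nu\|\le\|\bar e^+\|+\|\bar e^-\|+o(1). \tag{17}
$$

Next, sum (7) and use $\|\theta_{t_1}\|_2=O(1)$:

$$
0\le\sum_{t_1\le t<T}\mathcal L_t\le O(1)+A\langle Y,\nu\rangle. \tag{18}
$$

Hence $\langle Y,\nu\rangle\ge-o(1)$. If $\beta_c<1$, then $s_c<s_*$ and $\log u_{c,t_1}=o(A)$, so (16) gives $\langle Y_c,\nu\rangle\le o(1)$. Since $\sum_c\beta_cY_c=Y-\sum_c(1-\beta_c)Y_c$, equation (14) yields

$$
\langle\hat e^++\hat e^-,\nu\rangle\ge-o(1).
$$

Together with (17), this shows that the two nonnegative numbers

$$
\|\bar e^\pm+\nu\|-\langle\hat e^\pm,\bar e^\pm+\nu\rangle
$$

have sum $o(1)$. As $\nu$ is bounded, its component orthogonal to $\hat e^+$ is $o(1)$, and so is its component orthogonal to $\hat e^-$. These two directions stay bounded away from being parallel. Hence $\nu=o(1)$.

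The second claim follows from (18). For the third,

$$
e_T^\pm-e_{t_1}^\pm-A\nu=\sum_{t_1\le t<T}\sum_i\big(\partial_i\Lambda(\xi_t^\pm)-\partial_i\Lambda(0)\big)\nu_{i,t}.
$$

By the Hessian bound and (8), the right side has norm at most $C\sum_{t_1\le t<T}\mathcal L_t=o(A)$. ∎

We can now prove the last assertion of Theorem 2(b). Since $\mathcal J(\xi_{t,a})\le C\mathcal L_t$, Lemma 4 shows that each $\log\theta_{t,a}$ changes by $o(A)$ after $t_1$. By Lemma 3(1),

$$
\sup_t|w_c(\theta_t)|=o(1)\qquad\text{whenever }s_c>s_*. \tag{19}
$$

Equation (2) then gives $\inf_tR(\theta_t)\ge U(s_*)/4-o(1)$. The constant is positive because $s_*<\max_cs_c$.

### B.5 The limiting model

Fix a small $\eta>0$ and define

$$
\mathcal T^\pm=\{j:\pm\langle z_j,\hat e^\pm\rangle\ge(1-\eta)\delta\},\qquad\mathcal T=\mathcal T^+\cup\mathcal T^-.
$$

In this subsection, $o(1)$ terms may depend on $\eta$, but constants do not.

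**Lemma 5.** *There is a set $\mathcal E\subseteq[d]$ with $|\mathcal E|\delta^2=o(1)$ such that $\theta_{\infty,(j,\pm)}\le1/d$ for all $j\notin\mathcal T^\pm\cup\mathcal E$.*

*Proof.* Fix $T\ge t_1$. Maximize (11) over $j$, and use (10), Lemma 2(3) and Lemma 4. This gives

$$
-A+S_T^\pm\le-\delta A\|\bar e^\pm\|+o(\delta A).
$$

Substituting back into (11), every $j\notin\mathcal T^\pm$ satisfies

$$
\frac{\log\theta_{T,(j,\pm)}}{\delta A}\le-\eta\|\bar e^\pm\|+\frac{|\langle z_j,e_T^\pm/A-\bar e^\pm\rangle|}\delta+\frac{q_{j,T}^\pm}{\delta A}+o(1).
$$

Let $Q_1$ and $Q_2$ be the sets of $j$ for which the second and third terms on the right, respectively, exceed $\eta\|\bar e^\pm\|/4$. Lemma 2(4), together with Lemma 4, (10) and (11), gives

$$
|Q_1|\eta^2\delta^2\le o(1)(1+|Q_1|\delta^2),\qquad|Q_2|\eta\delta\le C(1+|Q_2|\delta^2).
$$

Both sets therefore have size $o(\delta^{-2})$. Let $\mathcal E_T$ be their union over both signs. For $j\notin\mathcal T^\pm\cup\mathcal E_T$,

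$$
\log\theta_{T,(j,\pm)}\le-\eta\|\bar e^\pm\|\delta A/4\le-\log d .
$$

Let $T\to\infty$ along a subsequence on which $\mathcal E_T$ is constant. ∎

We use Gordon's escape theorem in the following form [16, Theorem 9.4.7]. Let $\mathcal K$ be a subset of the Euclidean unit sphere in $\mathbb R^d$, with Gaussian width $\mathsf w=\mathbb E\sup_{b\in\mathcal K}g^\top b$, where $g\sim N(0,I_d)$. There are absolute constants $C_1,c_1>0$ such that, if $n'\ge C_1\mathsf w^2$, the kernel of an $n'\times d$ standard Gaussian matrix misses $\mathcal K$ with probability at least $1-2e^{-c_1n'}$.

**Lemma 6.** *With probability tending to one, every $b$ with $\sum_jb_jz_j\in V$ satisfies*

$$
\|b\|_2\le C\delta\big(\sqrt\eta\,\|b_{\mathcal T}\|_1+\|b_{\mathcal T^c}\|_1\big).
$$

*Proof.* The Gaussian tail bound gives $\mathbb E|\mathcal T|\le2d^{2\eta}$, so $|\mathcal T|\le d^{3\eta}$ with probability tending to one. Condition on the cells and on the vectors $\mathsf Pz_j$. This determines $\mathcal T$, because $\hat e^\pm\in V$. The components of the $z_j$ orthogonal to $V$ still form a standard Gaussian matrix with $n-\dim V$ rows.

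Let $\mathcal K$ consist of the unit vectors with $\delta(\sqrt\eta\|b_{\mathcal T}\|_1+\|b_{\mathcal T^c}\|_1)\le c_0$. For large $n$, its width is at most

$$
c_0\Big(\frac{\sqrt{2\log(2d^{3\eta})}}{\sqrt\eta\,\delta}+\frac{\sqrt{2\log(2d)}}\delta\Big)\le4c_0\sqrt n .
$$

Choose a sufficiently small absolute constant $c_0$ and apply the escape theorem. ∎

**Proof of Theorem 2(b).** It remains to identify $w(\theta_\infty)=(w_1,\dots,w_k,b)$. Put $B=\sum_jb_j$. By Theorem 1,

$$
\sum_c(1-\gamma_cw_c)Y_c=\mu B\mathbf1+\sum_jb_jz_j. \tag{20}
$$

In particular, $\sum_jb_jz_j\in V$. Write $b=b^+-b^-+b'$, where

$$
b_j^\pm=\theta_{\infty,(j,\pm)}^2\,\mathbb 1\{j\in\mathcal T^\pm\setminus\mathcal E\}.
$$

Set $M^\pm=\delta\|b^\pm\|_1$ and $M=M^++M^-$. The vector $b'$ equals $b$ on $\mathcal E$, and by Lemma 5 its other entries are at most $d^{-2}$ in absolute value. So

$$
\delta\|b'\|_1\le\delta\sqrt{|\mathcal E|}\,\|b\|_2+\delta/d=o(1)(1+\|b\|_2).
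$$

Lemma 6 now gives

$$
\|b\|_2\le C\sqrt\eta\,M+o(1),\qquad\delta\|b'\|_1=o(1+M). \tag{21}
$$

For $j\in\mathcal T^\pm$, Lemma 2(2) gives $\|\pm\mathsf Pz_j-\delta\hat e^\pm\|^2\le3\eta\delta^2$. Projecting (20) onto $V$, we obtain

$$
\sum_c(1-\gamma_cw_c)Y_c=\mu B\mathbf1+M^+\hat e^++M^-\hat e^-+O\big(\sqrt\eta\,(1+M)\big). \tag{22}
$$

Take the inner product with $Y_c$. The term containing $B$ is $o(1+M)$, because $|B|=O((1+M)/\delta)$ and $\langle Y_c,\mathbf1\rangle=O(\varepsilon)$. With $\lambda=\tau H(s_*)/\lim\|\bar e^\pm\|>0$, equation (14) gives

$$
1-\gamma_cw_c=\lambda M\beta_c+O\big(\sqrt\eta\,(1+M)\big).
$$

There is a pattern with $s_c>s_*$. For it, $\beta_c=1$, and $w_c=o(1)$ by (19). For small $\eta$, this forces $\lambda M=1+O(\sqrt\eta)$. Consequently,

$$
1-\gamma_cw_c=\beta_c+O(\sqrt\eta)\quad\text{for all }c,\qquad\|b\|_2=O(\sqrt\eta).
$$

Finally, take the inner product of (22) with $\mathbf1$:

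$$
\mu B=-M^+\langle\mathbf1,\hat e^+\rangle-M^-\langle\mathbf1,\hat e^-\rangle+O(\sqrt\eta).
$$

This first shows that $B=O(1)$. By (21), $M^+-M^-=\delta B-\delta\sum_jb'_j=o(1)$. By (14), $\langle\mathbf1,\hat e^++\hat e^-\rangle=o(1)$. The same display therefore gives $B=O(\sqrt\eta)$.

Substituting into (2), we find that $4R(\theta_\infty)=\sum_cp_c\beta_c^2+O(\sqrt\eta)$ with probability tending to one. Since $\eta$ is arbitrary, the proof is complete. ∎

## Appendix C: Analysis for SCAFFOLD and Centralized Training

**Proof of Theorem 3(a).** Pooled gradient flow is FedAvg with one client. For every $\rho$, the pooled frequency of pattern $c$ with label $y$ is $p_c/2+O(\varepsilon)$. In the proof of Lemma 3, we therefore have $\xi_t^\pm=O(\varepsilon)$, and the signs $\varsigma_i$ play no role. That lemma and the argument of B.3 apply with $\chi=0$ and $G=0$. ∎

**Proof of Theorem 3(b).** Use the notation of B.2 with $\phi(x)=e^x$, so that $s_c=(\tau p_c\gamma_c)^{-1}$. Consider a round with $N_t\le\varepsilon$ and all $f_{c,t}\le2$. Put

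$$
\psi_{i,a}(h)=\langle X_a,\Pi_ir(\theta^i(h))\rangle,\qquad\bar\psi_a=\langle X_a,r(\theta_t)\rangle .
$$

The local flow is $\theta_a^i(h)=\theta_{t,a}\zeta_{i,a}(h)$, where

$$
\dot\zeta_{i,a}=\psi_{i,a}(h)\zeta_{i,a}-\psi_{i,a}(0)+\bar\psi_a,\qquad\zeta_{i,a}(0)=1. \tag{23}
$$

As long as the local residual satisfies $\|r\|\le3$, all $\zeta_{i,a}$ are $O(1)$, so (12) holds. For pattern units, (12) gives $\psi_{i,a}(0)-\bar\psi_a=O(\varepsilon)$. By Grönwall's inequality, $\gamma_cu_c^2$ follows $\dot f=2g_cf(1-f)$ with relative error $O(\varepsilon)$. This keeps $\|r\|\le1+o(1)$, so these estimates hold for the whole round.

Thus $f_{c,t}$ satisfies the recursion in (13), and the conclusions of Lemma 3(1) about $f_{c,t}$ hold. For $a=(c,-)$, we have $\psi_{i,a}(h)\le o(1)$, so (23) gives $|\zeta_{i,a}|\le1+o(1)$.

For a background unit, Lemma 2 gives $\bar\psi_a=O(\delta)$. Rewrite (23) as

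$$
\frac d{dh}(\zeta_{i,a}-1)=\psi_{i,a}(h)(\zeta_{i,a}-1)+\big(\psi_{i,a}(h)-\psi_{i,a}(0)\big)+\bar\psi_a .
$$

In all but $o(A)$ rounds, every $f_{c,t}$ is within $o(1)$ of $0$ or $1$. In those rounds, the residual changes by $o(1)$ during local training, and so $\zeta_{i,a}=1+o(1)$. In the remaining rounds, $\zeta_{i,a}=O(1)$.

Every unit other than the $(c,+)$ therefore has absolute value at most $\alpha^{1-o(1)}$ up to round $t_1$. It follows that $N_t=o(\varepsilon)$, $t_1=T$ and $f_{c,T}=1+o(1)$. As in B.3, both $4R(\theta_t)$ and $4\hat R(\theta_t)$ equal $\sum_cp_c(1-f_{c,t})^2+o(1)$ for all $t\le T$. This proves both claims. ∎
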